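# Algebraic multigrid and the C.B.S. constant: exact worst-case bounds for any number of levels

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study algebraic multigrid (AMG) and the hierarchical basis multigrid method (HBMG) for symmetric positive definite systems, with Galerkin coarse matrices and energy-convergent smoothers applied symmetrically. Notay's two-level analysis bounds the condition number by $K/(1-\gamma^2)$, where $\gamma$ is the C.B.S. constant and $K$ measures the smoother on the fine unknowns. We drop the assumption of an exact coarse solve. Given bounds on $\gamma$ and $K$ at each level, we find the exact supremum of the condition number, for any number of levels and for V, W, higher-index and Chebyshev cycles. This supremum is the same for both methods, and is approached with Gauss–Seidel smoothing on M-matrices. For the W cycle with level-independent $\gamma$ and $K$, it stays bounded if and only if $\gamma^2<1/2$, and then tends to $(K-\gamma^2)/(1-2\gamma^2)$. For the V cycle with level-independent $K$, it is within a factor $\mathrm e$ of $K\prod_k(1-\gamma_k^2)^{-1}$. We also sharpen two of the two-level estimates and, for symmetric smoothers, determine how much worse two-level AMG can be than HBMG.

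KEY WORDS: algebraic multigrid; hierarchical basis; C.B.S. constant; V cycle; W cycle; sharp bounds

## 1. INTRODUCTION

Let

$$A\mathbf u=\mathbf b \tag{1}$$

be a large sparse linear system whose matrix is symmetric positive definite (SPD). Algebraic multilevel solvers split the unknowns into a fine set $F$ and a coarse set $C$, and select an interpolation matrix $J_{FC}$. This yields

$$A=\begin{pmatrix}A_{FF}&A_{FC}\\A_{CF}&A_{CC}\end{pmatrix},\qquad p=\begin{pmatrix}J_{FC}\\I\end{pmatrix},\qquad q=\begin{pmatrix}I\\0\end{pmatrix},\qquad \hat A_C=p^TAp \tag{2}$$

Two numbers govern Notay's analysis [1] of the resulting AMG scheme. One is the Cauchy–Bunyakowski–Schwarz (C.B.S.) constant $\gamma$ between the ranges of $p$ and $q$, written $\hat\gamma$ in [1]. The other is $K=\lambda_{\max}(A_{FF}^{-1}X_{FF})$, where $X$ is the symmetrized smoother. For a convergent smoother and an exact coarse solve, Theorem 12 of [1] gives

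$$\frac{\ell}{2}\le\kappa(B_{\rm AMG}^{-1}A)\le\mu\le\frac{K}{1-\gamma^2}\le\frac{1}{1-\gamma^2}\,\frac{1+\zeta^2}{a(2-\theta)} \tag{3}$$

Here $\mu$ is the measure of Falgout and Vassilevski [2], and $\ell,a,\theta,\zeta$ are recalled in Section 3.6. Two matters are left open in [1]. The first is the behaviour of multilevel cycles. The second is whether AMG is always at least as fast as HBMG [3], which relaxes only the $F$ unknowns.

Several other works bear on these questions. Falgout, Vassilevski and Zikatanov [4] give an identity for the two-level condition number. Notay [5] shows that an inexact coarse solve, with preconditioned spectrum in $[1/s,1]$, multiplies it by at most $s$. He deduces uniform convergence of the W cycle when the two-level condition numbers are uniformly below 2. Xu and Zhang [6] refine this estimate with further eigenvalues related to the smoother; see also [7]. McCormick's V-cycle bound [8] is studied in [9], and results under regularity assumptions are found in [10].

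The closest results concern hierarchical bases. There, an inexact coarse solve adds at most $(s-1)/(1-\gamma^2)$ to the two-level bound [4, 11], which leads to

$$\kappa\le\frac{s+K-1}{1-\gamma^2} \tag{4}$$

Sufficient conditions on the cycle that involve only $\gamma$ go back to the AMLI theory of Axelsson and Vassilevski [12]. For HBMG, the sufficiency of the thresholds found below can be deduced from (4).

Our aim is to find the exact worst case. We show that, for AMG as well as HBMG, the right-hand side of (4) can be replaced by the largest root $\Phi(s,K,\gamma)$ of

$$(x-s)(x-K)=\gamma^2x(x-1) \tag{5}$$

For $s=1$, this root is the bound $K/(1-\gamma^2)$ in (3). Our main result, Theorem 2, states that nothing is lost when (5) is iterated over any number of levels. We thus obtain optimal bounds for the usual cycles, together with necessary and sufficient conditions for uniform convergence. Necessity refers here to the class of all hierarchies with given constants; a particular hierarchy may do better.

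Section 2 describes the schemes. Section 3 contains their analysis, and ends with sharper forms of the two outer estimates in (3) and the comparison of AMG with HBMG. Conclusions are drawn in Section 4.

### 1.1. Notation

All matrices are real, and the sets $F$ and $C$ are non-empty. We write $\langle\mathbf y,\mathbf z\rangle=\mathbf y^TA\mathbf z$, and $\|\cdot\|_A$ for the associated vector and matrix norms. A star denotes the adjoint in this inner product, and $\|\cdot\|$ is the 2-norm. We set $\kappa=\lambda_{\max}/\lambda_{\min}$. The $A$-orthogonal projector onto the range of $p$ is $\Pi=p\hat A_C^{-1}p^TA$. The symbol $\preceq$ orders self-adjoint operators, whereas inequalities between vectors are entrywise.

## 2. MULTILEVEL SCHEMES

### 2.1. AMG and HBMG with an inexact coarse solve

Let $B_C$ be an SPD approximation to $\hat A_C$. Both preconditioners are defined by

$$I-B^{-1}A=SE_CS^*,\qquad S=I-RA,\qquad E_C=I-pB_C^{-1}p^TA \tag{6}$$

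**Algorithm 1** (*computation of $\mathbf v=B^{-1}\mathbf r$*)

1. $\mathbf t=R^T\mathbf r$; $\mathbf w=\mathbf r-A\mathbf t$
2. $\mathbf z=pB_C^{-1}p^T\mathbf w$
3. $\mathbf v=\mathbf t+\mathbf z+R(\mathbf w-A\mathbf z)$

Put $H=R+R^T-R^TAR$, so that $S^*S=I-HA$.

For AMG, $R=M^{-1}$, where $M+M^T-A$ is assumed SPD. Then $H=X^{-1}$ with

$$X=M(M+M^T-A)^{-1}M^T$$

and $X_{FF}$ denotes the top left block of $X$.

For HBMG, $R=qQ^{-1}q^T$, where $Q+Q^T-A_{FF}$ is assumed SPD. Then $H=qX_{FF}^{-1}q^T$, where now

$$X_{FF}=Q(Q+Q^T-A_{FF})^{-1}Q^T$$

These assumptions on the smoothers are kept throughout.

### 2.2. Cycles

A *hierarchy* consists of SPD matrices $A_0,\dots,A_L=A$ and, at each level $k\ge1$, a partitioning, a prolongation $p_k$ as in (2) and a smoother, with $A_{k-1}=p_k^TA_kp_k$. We take $B_0=A_0$ and define $B_k$ by (6) with

$$B_C^{-1}=\pi_k(B_{k-1}^{-1}A_{k-1})A_{k-1}^{-1}$$

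where $\pi_k$ is a polynomial vanishing at 0.

The *cycle of index $\nu$* has $\pi_k(t)=1-(1-t)^\nu$. The V and W cycles correspond to $\nu=1$ and $\nu=2$. The *Chebyshev cycle of degree $\nu$* [12] has

$$\pi_k(t)=1-\frac{1+T_\nu\big(\frac{1+\alpha-2t}{1-\alpha}\big)}{1+T_\nu\big(\frac{1+\alpha}{1-\alpha}\big)}$$

where $T_\nu$ is the Chebyshev polynomial. We use $\alpha=1/\kappa_{k-1}$, with $\kappa_{k-1}$ from (11) below, and take $\pi_k(t)=t$ if $\alpha=1$.

## 3. THEORETICAL ANALYSIS

### 3.1. The C.B.S. constant and a generalized measure

The matrix $H$ is positive semidefinite. Let

$$h(\mathbf z)=\mathbf z^TAHA\mathbf z=\|\mathbf z\|_A^2-\|S\mathbf z\|_A^2$$

For $\mathbf v=H\mathbf w$, let $\|\mathbf v\|_X^2=\mathbf w^TH\mathbf w$. This equals $\mathbf v^TX\mathbf v$ for AMG. For both methods, it equals $\mathbf v_F^TX_{FF}\mathbf v_F$ when $\mathbf v=q\mathbf v_F$. The Cauchy–Schwarz inequality for $H$ gives

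$$\langle\mathbf z,\mathbf v\rangle\le h(\mathbf z)^{1/2}\|\mathbf v\|_X \tag{7}$$

Taking $\mathbf z=\mathbf v$ shows that $\|\mathbf v\|_A\le\|\mathbf v\|_X$. The two constants of the introduction are

$$\gamma=\max_{0\ne\mathbf v\in\operatorname{range}(q)}\frac{\|\Pi\mathbf v\|_A}{\|\mathbf v\|_A}<1,\qquad K=\max_{0\ne\mathbf v\in\operatorname{range}(q)}\frac{\|\mathbf v\|_X^2}{\|\mathbf v\|_A^2}\ge1$$

*Definition 1*

A *complement* is a subspace $\mathcal V\subset\operatorname{range}(H)$ such that $\mathcal V\oplus\operatorname{range}(p)$ is the whole space. Given $s\ge1$, a number $x>s$ is *admissible* for $\mathcal V$ if

$$\frac1x\|\mathbf v\|_X^2+\frac{x-1}{x-s}\|\Pi\mathbf v\|_A^2\le\|\mathbf v\|_A^2\qquad\text{for all }\mathbf v\in\mathcal V \tag{8}$$

We let $\mu(s)$ be the infimum of the numbers admissible for $\operatorname{range}(q)$.

In particular, $\mu(1)$ is the maximum of $\|\mathbf v\|_X^2/\|(I-\Pi)\mathbf v\|_A^2$ over $\operatorname{range}(q)$. This is the measure $\mu$ in (3).

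### 3.2. Analysis with an inexact coarse solve

The elementary properties of $\Phi$ are collected in Lemma A.1 of Appendix A.

*Theorem 1*

Let $B$ be the AMG or HBMG preconditioner (6), and let $x>s\ge1$.

(1) Assume that the eigenvalues of $B_C^{-1}\hat A_C$ lie in $[1/s,1]$. If $x$ is admissible for some complement, then the eigenvalues of $B^{-1}A$ lie in $[1/x,1]$. In particular,

$$\kappa(B^{-1}A)\le\frac1{\lambda_{\min}(B^{-1}A)}\le\mu(s)\le\Phi(s,K,\gamma)$$

(2) Conversely, if $B_C=s\hat A_C$ and $\lambda_{\min}(B^{-1}A)\ge1/x$, then $x$ is admissible for some complement.

*Proof*

Let $\tau=(1-1/s)^{1/2}$, $b=(x-s)/s$ and $U=I-\Pi+\tau\Pi$. In the energy inner product,

$$I-\Pi\preceq E_C\preceq I-\Pi/s=U^2$$

Hence the eigenvalues of $SE_CS^*$ lie in $[0,\|SU\|_A^2]$, and the right end is attained when $B_C=s\hat A_C$.

For $\mathbf y\in\ker\Pi$ and $\mathbf u\in\operatorname{range}(p)$, one has

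$$\|SU(\mathbf y+\mathbf u)\|_A^2=\|\mathbf y\|_A^2+\tau^2\|\mathbf u\|_A^2-h(\mathbf y+\tau\mathbf u)$$

Therefore $\|SU\|_A^2\le1-1/x$ if and only if

$$\|\mathbf y\|_A^2\le x\,h(\mathbf y+\tau\mathbf u)+b\|\mathbf u\|_A^2\qquad\text{for all such }\mathbf y,\mathbf u \tag{9}$$

Also, since $\tau^2/b=(s-1)/(x-s)$, the inequality in (8) may be written

$$\frac1x\|\mathbf v\|_X^2+\frac{\tau^2}{b}\|\Pi\mathbf v\|_A^2\le\|(I-\Pi)\mathbf v\|_A^2 \tag{10}$$

For part (1), take $\mathbf v\in\mathcal V$ with $(I-\Pi)\mathbf v=\mathbf y$, and put $\mathbf z=\mathbf y+\tau\mathbf u$. By (7), the Cauchy–Schwarz inequality and (10),

$$\begin{aligned}\|\mathbf y\|_A^2=\langle\mathbf z,\mathbf v\rangle-\tau\langle\mathbf u,\Pi\mathbf v\rangle&\le h(\mathbf z)^{1/2}\|\mathbf v\|_X+\tau\|\mathbf u\|_A\|\Pi\mathbf v\|_A\\&\le\big(x\,h(\mathbf z)+b\|\mathbf u\|_A^2\big)^{1/2}\|\mathbf y\|_A\end{aligned}$$

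This proves (9). Next, (8) holds on $\operatorname{range}(q)$ when $K/x+\gamma^2(x-1)/(x-s)\le1$. By Lemma A.1, this is true for every $x>\Phi(s,K,\gamma)$.

For part (2), we know that (9) holds. Given $\mathbf y\in\ker\Pi$, let $\mathbf u$ minimize the right-hand side of (9), and let $m\ge\|\mathbf y\|_A^2$ be the minimum. Put $\mathbf z=\mathbf y+\tau\mathbf u$ and $\mathbf v=xHA\mathbf z$. These vectors depend linearly on $\mathbf y$, and the stationarity condition is $\tau\Pi\mathbf v=-b\mathbf u$. Consequently,

$$\frac1x\|\mathbf v\|_X^2+\frac{\tau^2}{b}\|\Pi\mathbf v\|_A^2=m,\qquad\langle\mathbf v,\mathbf y\rangle=\langle\mathbf v,\mathbf z\rangle-\tau\langle\Pi\mathbf v,\mathbf u\rangle=m$$

For $\mathbf y\ne0$, the second identity gives $\|(I-\Pi)\mathbf v\|_A^2\ge m^2/\|\mathbf y\|_A^2\ge m>0$. Thus (10) holds, and the map $\mathbf y\mapsto(I-\Pi)\mathbf v$ is injective on $\ker\Pi$. The vectors $\mathbf v$ therefore form a complement. □

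Consider the case $s=1$. Then $E_C$ is singular, so $\lambda_{\max}(B^{-1}A)=1$. For HBMG, the only complement is $\operatorname{range}(q)$, whence $\kappa(B^{-1}A)=\mu$. For AMG, the proof constructs the $X$-orthogonal complement of $\operatorname{range}(p)$, whence $\kappa(B^{-1}A)=\mu$ whenever $q^TXp=0$. These two special cases also follow from the identities in [4].

### 3.3. Analysis of multilevel AMG and HBMG

Given numbers $\gamma_k\in[0,1)$ and $K_k\ge1$, define

$$\kappa_0=1,\qquad s_k=\frac1{\pi_k(1/\kappa_{k-1})},\qquad\kappa_k=\Phi(s_k,K_k,\gamma_k) \tag{11}$$

We assume that

$$0<\pi_k(1/\kappa_{k-1})\le\pi_k(t)\le1\qquad\text{for }1/\kappa_{k-1}\le t\le1 \tag{12}$$

Cycles of any index and Chebyshev cycles have this property.

*Theorem 2 (analysis of multilevel AMG and HBMG)*

Let $L\ge1$, and let $\gamma_k,K_k,\pi_k$, $1\le k\le L$, satisfy (12). For either method, consider all hierarchies whose constants at level $k$ are at most $\gamma_k$ and $K_k$.

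(1) For each of them, the eigenvalues of $B_L^{-1}A_L$ lie in $[1/\kappa_L,1]$.

(2) Over this class,

$$\sup\kappa(B_L^{-1}A_L)=\kappa_L$$

The supremum is unchanged if every $A_k$ is required to be an M-matrix, every $J_{FC}$ a 0–1 matrix with at most one non-zero per row and column, and every smoother one Gauss–Seidel sweep. If all $K_k=1$, any prescribed positive number of sweeps may be required instead.

*Proof*

Part (1) follows by induction from (12) and Theorem 1.

For part (2), we show by induction on $k$ that, for every $\varepsilon>0$, there are a hierarchy of the stated type on levels $0,\dots,k$ and a vector $\mathbf u$ such that

$$\|\mathbf u\|_{A_k}=1,\qquad A_k\mathbf u\ge0,\qquad\|B_k^{-1}A_k\mathbf u-\mathbf u/\kappa_k\|_{A_k}\le\varepsilon \tag{13}$$

This is enough. By (13), some eigenvalue of $B_L^{-1}A_L$ is within $\varepsilon$ of $1/\kappa_L$. Moreover, 1 is an eigenvalue, because Gauss–Seidel iteration matrices are singular.

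For $k=0$, take $A_0=(1)$ and $\mathbf u=1$. Now let $A',B',\mathbf u'$ satisfy (13) at level $k-1$ with accuracy $\varepsilon'$. Let $n$ be the order of $A'$, and set

$$\mathbf g=A'\mathbf u'\ge0,\qquad\gamma=\gamma_k,\qquad\lambda=1/K_k,\qquad t=1/s_k,\qquad c=\sqrt{1-\lambda}$$

*The new level.* For $\sigma>0$, define

$$A=\begin{pmatrix}\sigma I&0&0&-\sigma I\\0&1&-c&0\\0&-c&1&-\gamma\sqrt\lambda\,\mathbf g^T\\-\sigma I&0&-\gamma\sqrt\lambda\,\mathbf g&A'+\sigma I\end{pmatrix},\qquad p=\begin{pmatrix}I\\0\\0\\I\end{pmatrix},\qquad\mathbf f=\frac1{\sqrt\lambda}\begin{pmatrix}0\\c\\1\\0\end{pmatrix}$$

The set $F$ consists of the first $n+2$ unknowns. With $\mathbf w=p\mathbf u'$, direct multiplication gives

$$p^TAp=A',\qquad p^TA\mathbf f=-\gamma\mathbf g,\qquad\langle\mathbf f,\mathbf f\rangle=\langle\mathbf w,\mathbf w\rangle=1,\qquad\langle\mathbf f,\mathbf w\rangle=-\gamma$$

The coordinate vectors $\mathbf e_1,\dots,\mathbf e_{n+1}$ have positive energy. They are $A$-orthogonal to one another, to $\mathbf f$ and to $\operatorname{range}(p)$. The vector $\mathbf f+\gamma\mathbf w$ is $A$-orthogonal to $\operatorname{range}(p)$ and has energy $1-\gamma^2$. Hence $A$ is SPD. Its offdiagonal entries are non-positive, so it is an M-matrix. Further, $\operatorname{range}(q)$ is spanned by $\mathbf e_1,\dots,\mathbf e_{n+1},\mathbf f$, and $\Pi\mathbf f=-\gamma\mathbf w$. The C.B.S. constant is therefore $\gamma$.

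Let $M$ and $Q$ be the lower triangular parts of $A$ and $A_{FF}$. Since $M_{FC}=0$, both methods have

$$X_{FF}=Q\operatorname{diag}(A_{FF})^{-1}Q^T=A_{FF}+c^2\mathbf e_{n+2}\mathbf e_{n+2}^T$$

Thus $A_{FF}^{-1}X_{FF}$ has the eigenvalue $1/\lambda$ with eigenvector $\mathbf f_F$, and its other eigenvalues equal 1. The smoother constant is therefore $K_k$.

If $\kappa_k=1$, then $\gamma=0$ by Lemma A.1 and $B_k=A$ by part (1), so $\mathbf u=\mathbf f$ satisfies (13). Assume from now on that $\rho=1-1/\kappa_k>0$.

*A slowly converging vector.* Let $P_i$ be the $A$-orthogonal projector onto $\mathbf e_i$, and let $S_F=(I-P_{n+2})\cdots(I-P_1)$ be the sweep over $F$. For $\mathbf z$ in the plane $\mathcal P$ spanned by $\mathbf f$ and $\mathbf w$, one finds

$$A\mathbf z=\begin{pmatrix}0\\0\\\sqrt\lambda\,\langle\mathbf z,\mathbf f\rangle\\\langle\mathbf z,\mathbf w\rangle\,\mathbf g\end{pmatrix},\qquad\Pi\mathbf z=\langle\mathbf z,\mathbf w\rangle\mathbf w,\qquad S_F^*S_F\mathbf z=\mathbf z-\lambda\langle\mathbf z,\mathbf f\rangle\mathbf f \tag{14}$$

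The last identity uses $S_F^*S_F=I-qX_{FF}^{-1}q^TA$ and $q^TA\mathbf z=\langle\mathbf z,\mathbf f\rangle A_{FF}\mathbf f_F$.

Thus $(I-t\Pi)S_F^*S_F$ maps $\mathcal P$ into itself. In the coordinates $(\langle\mathbf z,\mathbf f\rangle,\langle\mathbf z,\mathbf w\rangle)$, its matrix is

$$\begin{pmatrix}1&t\gamma\\0&1-t\end{pmatrix}\begin{pmatrix}1-\lambda&0\\\lambda\gamma&1\end{pmatrix}$$

The eigenvalues $\eta$ of this matrix solve $(\eta-1+t)(\eta-1+\lambda)=t\lambda\gamma^2\eta$. The substitution $\eta=1-1/x$ turns this equation into (5), so the spectral radius is $\rho$. The matrix is non-negative. By the Perron–Frobenius theorem and (14), there is thus a non-zero $\mathbf z\in\mathcal P$ with

$$(I-t\Pi)S_F^*S_F\mathbf z=\rho\mathbf z,\qquad A\mathbf z\ge0$$

Since $\rho>0$, the vector $\mathbf u=S_F\mathbf z$ is non-zero. Scale $\mathbf z$ so that $\|\mathbf u\|_A=1$. Relaxing unknown $i$ changes a residual $\mathbf r$ into $\mathbf r-(r_i/A_{ii})A\mathbf e_i$, which preserves non-negativity for an M-matrix. Hence $A\mathbf u\ge0$.

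The vector $\mathbf y=S_F^*\mathbf u$ lies in $\mathcal P$, has norm at most 1, and satisfies $S_F(I-t\Pi)\mathbf y=\rho\mathbf u$. By (14),

$$E_C\mathbf y-(I-t\Pi)\mathbf y=\langle\mathbf y,\mathbf w\rangle\,p\big(tI-\pi_k(B'^{-1}A')\big)\mathbf u'$$

Let $\Lambda$ be the Lipschitz constant of $\pi_k$ on $[0,1]$. Since $t=\pi_k(1/\kappa_{k-1})$, expanding $\mathbf u'$ in eigenvectors of $B'^{-1}A'$ gives

$$\|S_FE_CS_F^*\mathbf u-\rho\mathbf u\|_A\le\Lambda\varepsilon' \tag{15}$$

This completes the induction for HBMG, where $S=S_F$.

*The sweep over $C$.* For AMG,

$$S=(I-P_{2n+2})\cdots(I-P_{n+3})S_F$$

For $i\le n$, the vector $\mathbf e_{n+2+i}$ is the $i$th column of $p$ minus $\mathbf e_i$. These two terms are $A$-orthogonal, with energies $A'_{ii}$ and $\sigma$. Hence

$$\|P_{n+2+i}-P_i\|_A=\big(A'_{ii}/(A'_{ii}+\sigma)\big)^{1/2}$$

Moreover, $(I-P_i)S_F=S_F$ for $i\le n$, because $I-P_i$ is a factor of $S_F$ and commutes with all the others. Replacing the factors of $S$ one at a time yields

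$$\|S-S_F\|_A\le\delta:=\sum_{i=1}^n(A'_{ii}/\sigma)^{1/2}$$

As $S$, $S_F$ and $E_C$ have norm at most 1, (15) implies (13) with accuracy $\Lambda\varepsilon'+2\delta$. It remains to choose $\varepsilon'$ small and then $\sigma$ large.

Finally, suppose that $K_k=1$ and that $j$ sweeps are used. Additional sweeps can only increase $H$, so the smoother constant remains 1. Since $c=0$, $S_F$ is a projector, and so $\|S^j-S_F\|_A\le j\delta$. The same argument applies. □

The proof of part (1) allows $\gamma_k$ and $K_k$ to be measured on any complement. For AMG, the $A$-orthogonal complement has $\gamma_k=0$, and the V cycle then gives $\kappa_L=\max_kK_k$. This is McCormick's bound [8].

### 3.4. Analysis of the V cycle

By Theorem 2, every statement about $\kappa_L$ is a statement about the exact worst case of both methods.

*Theorem 3 (analysis of the V cycle)*

Let $K_k=K$ for all $k$, and let $\Gamma=\prod_{k=1}^L(1-\gamma_k^2)^{-1}$. For the V cycle,

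$$K\Gamma\le\kappa_L\le\mathrm e\,K\Gamma$$

and $\mathrm e=2.718\ldots$ cannot be replaced by a smaller absolute constant. In particular, for a fixed sequence $(\gamma_k)$, $\kappa_L$ is bounded in $L$ if and only if $\sum_k\gamma_k^2<\infty$.

*Proof*

Here $s_k=\kappa_{k-1}$. Lemma A.1 gives $\kappa_1=K/(1-\gamma_1^2)$ and $\kappa_k\ge\kappa_{k-1}/(1-\gamma_k^2)$, with equality if $K=1$. This proves the lower bound and settles the case $K=1$.

For $K>1$, let $\varphi(x)=x^K(x-1)^{1-K}$ on $(1,\infty)$. Then $\varphi(x)\ge x$, $\varphi(K)<\mathrm eK$, and

$$\frac{\varphi'(x)}{\varphi(x)}=\frac{x-K}{x(x-1)},\qquad\frac{\varphi''(x)}{\varphi(x)}=\frac{K(K-1)}{x^2(x-1)^2}>0$$

If $s>1$ and $x=\Phi(s,K,\gamma)$, convexity and (5) give

$$\varphi(s)\ge\varphi(x)-(x-s)\varphi'(x)=(1-\gamma^2)\varphi(x)$$

Let $\bar\kappa_k$ obey the recursion (11), but starting from $\bar\kappa_0=K$. By the monotonicity of $\Phi$,

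$$\kappa_L\le\bar\kappa_L\le\varphi(\bar\kappa_L)\le\varphi(K)\Gamma<\mathrm eK\Gamma$$

To see that $\mathrm e$ is optimal, take a partition $K=x_1<\dots<x_L=\bar x$. Set $\gamma_1=0$ and, for $k\ge2$,

$$\gamma_k^2=(x_k-x_{k-1})\varphi'(x_k)/\varphi(x_k)<1$$

Then $\kappa_k=x_k$ by (5). As the mesh of the partition tends to zero, $\log\Gamma$ tends to $\int_K^{\bar x}\varphi'/\varphi$. Hence $\kappa_L/(K\Gamma)$ tends to $\bar x\varphi(K)/(K\varphi(\bar x))$. This tends to $\mathrm e$ when first $\bar x$ and then $K$ tend to infinity. □

For example, let $\gamma_k^2=1/L$ with $L\ge2$. Then $\kappa_L\le4\mathrm eK$. Iterating (4) gives a bound of at least $1+L(K-1)$, and multiplying the two-level bounds $K/(1-\gamma_k^2)$ gives at least $K^L$.

### 3.5. Analysis of W and Chebyshev cycles

*Theorem 4 (analysis of higher cycles)*

Let $\gamma_k=\gamma$ and $K_k=K$ for all $k$, and let $\nu\ge2$. Put $d=\nu$ for the cycle of index $\nu$ and $d=\nu^2$ for the Chebyshev cycle of degree $\nu$. Let $r=\gamma^2d/(d-1)$.

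Then $\kappa_L$ is non-decreasing in $L$, and it is bounded if and only if $r<1$, that is, $\gamma^2<1-1/d$. In that case,

$$\frac{K-r}{1-r}\le\lim_{L\to\infty}\kappa_L\le\frac K{1-r}$$

and, for the W cycle,

$$\lim_{L\to\infty}\kappa_L=\frac{K-\gamma^2}{1-2\gamma^2} \tag{16}$$

If $r>1$, the growth is exponential: $\kappa_L\ge\big(d(1-\gamma^2)\big)^{-L}$.

*Proof*

One has $s_k=\psi(\kappa_{k-1})$, where $\psi$ is continuous and increasing, with $\psi(1)=1$. For the two kinds of cycle, respectively,

$$\psi(x)=\frac1{1-(1-1/x)^\nu},\qquad\psi(\coth^2y)=\coth^2(\nu y)$$

In both cases,

$$\frac xd<\psi(x)\le1+\frac{x-1}d\qquad(x\ge1) \tag{17}$$

In the first case, this follows from Bernoulli's inequality applied to $(1-1/x)^\nu$ and $(1+1/(x-1))^\nu$. In the second, it follows from $\tanh\nu y<\nu\tanh y$ and $\sinh\nu y\ge\nu\sinh y$.

If $\gamma=0$, then $\kappa_L=K$ for all $L\ge1$, and the claims hold. Let $\gamma>0$. The map $\Psi(x)=\Phi(\psi(x),K,\gamma)$ is continuous and non-decreasing, and $\Psi(1)>1$. Thus $\kappa_L$ is non-decreasing. If it is bounded, its limit $x$ exceeds $K$ and satisfies

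$$(x-\psi(x))(x-K)=\gamma^2x(x-1) \tag{18}$$

The left inequality in (17) then gives $x-K>r(x-1)$. Since $K\ge1$, this forces $r<1$, and it gives the lower bound on the limit.

Conversely, let $r<1$ and $x=K/(1-r)$. Then $x>\max(K,\psi(x))$, and the right inequality in (17) gives

$$(x-\psi(x))(x-K)\ge(1-1/d)(x-1)\,rx=\gamma^2x(x-1)$$

Hence $\Psi(x)\le x$ by Lemma A.1, and $\kappa_L\le x$ by induction.

For the W cycle, $x-\psi(x)=x(x-1)/(2x-1)$, so (18) reduces to $x-K=\gamma^2(2x-1)$. This is (16). The last claim follows from $\kappa_k\ge s_k/(1-\gamma^2)$ and (17). □

The thresholds do not depend on $K$. By the last assertion of Theorem 2, they cannot be raised by adding Gauss–Seidel sweeps.

As an illustration, let $K=2$ and $\gamma^2=1/4$. The two-level condition number may then be arbitrarily close to $8/3$, which is outside the range of the W-cycle theorem in [5]. Iterating (4) gives about 5.11 in the limit. The exact worst case of the W cycle over all depths is 3.5.

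For a given AMG hierarchy, Theorem 1 also identifies the best W-cycle bound that can be passed from each level to the next. It plays the role that McCormick's constant has for the V cycle [9].

*Theorem 5*

Consider the AMG W cycle. At a level $k\ge1$, let

$$K_W^{(k)}=\lambda_{\max}\big((I-2\Pi)(A^{-1}X-\Pi)\big)$$

For $x>1$, the following are equivalent.

(1) For every SPD matrix $B_{k-1}$ such that the eigenvalues of $B_{k-1}^{-1}A_{k-1}$ lie in $[1/x,1]$, those of $B_k^{-1}A_k$ also lie in $[1/x,1]$.

(2) $x\ge K_W^{(k)}$.

Consequently, $\kappa(B_L^{-1}A_L)\le\max(1,K_W^{(1)},\dots,K_W^{(L)})$.

*Proof*

Let $s=x^2/(2x-1)$, so that $1<s<x$. The matrices $B_{k-1}$ in statement (1) give eigenvalues of $B_C^{-1}\hat A_C$ in $[1/s,1]$, and $B_{k-1}=xA_{k-1}$ gives $B_C=s\hat A_C$. By Theorem 1, statement (1) thus holds if and only if $x$ is admissible for some complement.

Put $\Sigma=I-2\Pi$ and $N=A^{-1}X-\Pi$. Both are self-adjoint in the energy inner product, with $\Sigma^2=I$ and $N\succeq0$. Since $(x-1)/(x-s)=(2x-1)/x$, condition (8) says that the quadratic form of $x\Sigma-N$ is non-negative on $\mathcal V$. This form is negative definite on $\operatorname{range}(p)$. A suitable complement therefore exists if and only if $x\Sigma-N$ has exactly $|C|$ negative eigenvalues.

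Now compute the inertia of

$$\begin{pmatrix}x\Sigma&N^{1/2}\\N^{1/2}&I\end{pmatrix}$$

from each of its two Schur complements. The number of negative eigenvalues of $x\Sigma-N$ is found to equal $|C|$ plus that of $I-x^{-1}N^{1/2}\Sigma N^{1/2}$. The latter number is zero if and only if $x\ge\lambda_{\max}(\Sigma N)$. The final bound follows by induction on $k$. □

### 3.6. The smoother and the lower bound

We turn to the outer estimates in (3). For AMG, let $Y=\frac12(M+M^T)$ and $Z=\frac12(M-M^T)$, and put

$$a=\lambda_{\min}(Y_{FF}^{-1}A_{FF}),\qquad\theta=\lambda_{\max}(Y^{-1}A),\qquad\zeta=\|Y^{-1/2}ZY^{-1/2}\|$$

Then $0<a\le\theta<2$. For an SPD block-diagonal matrix $D$, put $G=D_{FF}^{-1}+J_{FC}D_{CC}^{-1}J_{FC}^T$ and

$$\ell=\lambda_{\min}(D^{-1}Y)\max\left(\frac1{(1-\gamma^2)\lambda_{\max}(A_{FF}G)},\ \frac1{\lambda_{\min}(A_{FF}G)}\right)$$

*Theorem 6*

Consider AMG, and let $\xi=(\theta/a-1)^{1/2}$.

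(1) If $\zeta\le\xi$, as is the case for every symmetric smoother, then

$$K\le\bar K:=\frac{1+\zeta^2}{2a}+\frac{(1+\zeta\xi)^2}{2(2-\theta)}=\frac{1+\zeta^2}{a(2-\theta)}-\frac{(\xi-\zeta)^2}{2(2-\theta)}$$

In the two-level bound $\kappa(B^{-1}A)\le\bar K/(1-\gamma^2)$, no smaller function of $a,\theta,\zeta$ can replace $\bar K$.

(2) If $\hat A_C\preceq B_C$ and $\ell\ge1$, then

$$\frac1{\lambda_{\min}(B^{-1}A)}\ge\frac{\ell^2}{2\ell-1}$$

Equality is possible for every $\ell\ge1$.

*Proof*

For part (1), let $\tilde A=Y^{-1/2}AY^{-1/2}$. Bounding the convex function $1/(2-t)$ by its chord on $[0,\theta]$, as in the usual proof of the Kantorovich inequality, gives

$$(2I-\tilde A)^{-1}\preceq\frac12I+\frac{\tilde A}{2(2-\theta)} \tag{19}$$

Take $\mathbf v\in\operatorname{range}(q)$ with $\mathbf v^TY\mathbf v=1$, and put $\alpha=\|\mathbf v\|_A^2\ge a$. Write $Y^{-1/2}M^T\mathbf v=\tilde{\mathbf v}+\mathbf w$ with $\tilde{\mathbf v}=Y^{1/2}\mathbf v$. Then $\|\tilde{\mathbf v}\|=1$, $\mathbf w^T\tilde{\mathbf v}=0$ and $\|\mathbf w\|\le\zeta$. Hence

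$$\|\mathbf v\|_X^2=(\tilde{\mathbf v}+\mathbf w)^T(2I-\tilde A)^{-1}(\tilde{\mathbf v}+\mathbf w)\le\frac{1+\zeta^2}2+\frac{\|\tilde A^{1/2}(\tilde{\mathbf v}+\mathbf w)\|^2}{2(2-\theta)}$$

The last norm equals $\mathbf g^T(\tilde{\mathbf v}+\mathbf w)$, where $\mathbf g$ is $\tilde A^{1/2}$ times a suitable unit vector. Thus $\|\mathbf g\|^2\le\theta$ and $|\mathbf g^T\tilde{\mathbf v}|=\beta\sqrt\alpha$ with $0\le\beta\le1$. It follows that

$$\mathbf g^T(\tilde{\mathbf v}+\mathbf w)\le\beta\sqrt\alpha+\zeta\sqrt{\theta-\beta^2\alpha}\le\sqrt\alpha\Big(\beta+\zeta\sqrt{\theta/a-\beta^2}\Big)\le\sqrt\alpha\,(1+\zeta\xi)$$

The last step holds because the bracket is non-decreasing in $\beta\in[0,1]$ when $\zeta\le\xi$. Dividing the bound on $\|\mathbf v\|_X^2$ by $\alpha$ proves $K\le\bar K$. The second expression for $\bar K$ follows from $(1+\zeta\xi)^2+(\xi-\zeta)^2=(1+\zeta^2)\theta/a$.

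For sharpness, take one $F$ and one $C$ unknown, and

$$M=\begin{pmatrix}1&\zeta\\-\zeta&1\end{pmatrix}$$

Let $A$ have eigenvalues $\theta$ and $\varepsilon\in(0,a)$. Choose its leading eigenvector $(\cos\phi,\sin\phi)^T$, with $0\le\phi<\pi/2$, so that $A_{FF}=a$. As $\varepsilon\to0$, (19) becomes an equality, $\tan\phi\to\xi$, and $\|M^T\mathbf e_1\|_A^2\to a(1+\zeta\xi)^2$. Thus $K\to\bar K$. The choice $J_{FC}=-X_{FF}^{-1}X_{FC}$ gives $q^TXp=0$. By the remark after Theorem 1, $\kappa(B^{-1}A)=\mu$, and $\mu=K/(1-\gamma^2)$ because $|F|=1$.

For part (2), we use the same test vectors as [1]. Let $\mathbf w$ have blocks $\mathbf w_F$ and $-J_{FC}^T\mathbf w_F$, and let $\mathbf y=A^{-1}\mathbf w$. Then $\Pi\mathbf y=0$, so $\mathbf y=(I-\Pi)q\mathbf v_F$ for some $\mathbf v_F$. With $W=q^TA(I-\Pi)q$, this gives $\mathbf w_F=W\mathbf v_F$ and $\|\mathbf y\|_A^2=\mathbf w_F^TW^{-1}\mathbf w_F$. Note that $W\preceq A_{FF}$ and $\lambda_{\min}(A_{FF}^{-1}W)=1-\gamma^2$.

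The vector $\mathbf z=M^{-1}\mathbf w$ satisfies $\mathbf z^TY\mathbf z=\mathbf z^T\mathbf w$. The Cauchy–Schwarz inequality then yields

$$\mathbf w^TM^{-1}\mathbf w\le\mathbf w^TY^{-1}\mathbf w\le\frac{\mathbf w_F^TG\mathbf w_F}{\lambda_{\min}(D^{-1}Y)}$$

Under the constraint $\mathbf w_F^TA_{FF}^{-1}\mathbf w_F=1$, choose $\mathbf w_F$ to maximize $\mathbf w_F^TW^{-1}\mathbf w_F$ or to minimize $\mathbf w_F^TG\mathbf w_F$, according to the term that defines $\ell$. This gives $\mathbf w^TM^{-1}\mathbf w\le\|\mathbf y\|_A^2/\ell$, that is, $\langle S\mathbf y,\mathbf y\rangle\ge(1-1/\ell)\|\mathbf y\|_A^2$. Since $E_C\succeq I-\Pi$,

$$1-\lambda_{\min}(B^{-1}A)\ge\|S(I-\Pi)\|_A^2\ge(1-1/\ell)^2$$

which is the stated bound. Equality holds for $A=D=I$, $J_{FC}=0$, $M=\ell I$ and $B_C=\hat A_C$. □

For a symmetric smoother, the product of $1/a$ and $1/(2-\theta)$ in (3) is thus replaced by their arithmetic mean. This bound may be used for $K_k$ in Theorem 2. The gain in the lower bound is small, but it makes that bound attainable.

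### 3.7. Comparison of AMG and HBMG

Theorem 2 shows that both methods have the same worst case for the same constants. We now compare them on the same problem, giving HBMG the $F$ block of the AMG smoother.

*Theorem 7*

Let $M$ be symmetric with $\theta=\lambda_{\max}(M^{-1}A)<2$, let $Q=M_{FF}$, and let both methods use the same $p$ and an exact coarse solve. Then

$$\kappa(B_{\rm AMG}^{-1}A)\le\left(1+\frac{\theta^2}{8(2-\theta)}\right)\kappa(B_{\rm HBMG}^{-1}A)$$

For every $\theta\in(0,2)$, the factor is best possible, even for damped Jacobi smoothing.

*Proof*

By (19), the block $X_{FF}$ of AMG is at most $\frac12M_{FF}+A_{FF}/(2(2-\theta))$. The matrix $X_{FF}$ of HBMG is $M_{FF}(2M_{FF}-A_{FF})^{-1}M_{FF}$. Both of these quadratic forms are diagonal in an $M_{FF}$-orthonormal eigenbasis of $M_{FF}^{-1}A_{FF}$. At the eigenvalue $\alpha$, their ratio is

$$\frac{(2-\alpha)(2-\theta+\alpha)}{2(2-\theta)}$$

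This is largest at $\alpha=\theta/2$, where it equals the stated factor. The inequality follows because $\kappa\le\mu$ for AMG and $\kappa=\mu$ for HBMG.

For sharpness, take

$$A=\begin{pmatrix}1&-c\\-c&1\end{pmatrix},\qquad M=\frac{1+c}\theta I,\qquad0<c<1$$

and choose $J_{FC}$ so that $q^TXp=0$. Then $\kappa=\mu$ for both methods, so the ratio of the condition numbers is that of the two scalars $X_{FF}$. As $c\to1$, (19) becomes an equality and $\alpha=\theta/(1+c)\to\theta/2$. □

Relaxing the $C$ unknowns in addition to the $F$ unknowns can therefore slow convergence, which answers the question raised in [1]. Under the assumptions of Theorem 7 and the common scaling $\theta\le1$, the condition number increases by a factor of at most $9/8$.

## 4. CONCLUSIONS

For SPD Galerkin hierarchies with convergent smoothers, the two constants of the two-level theory determine the multilevel worst case exactly, through the quadratic equation (5). Their roles differ. As long as $K$ is bounded, the C.B.S. constants alone decide whether a cycle converges uniformly over the whole class. The condition is $\sum_k\gamma_k^2<\infty$ for the V cycle. With a level-independent $\gamma$, it is $\gamma^2<1/2$ for the W cycle and $\gamma^2<1-1/\nu^2$ for the Chebyshev cycle of degree $\nu\ge2$. When the condition holds, the worst-case condition number grows only linearly with $K$.

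AMG and HBMG share this worst case, even on M-matrices with Gauss–Seidel smoothing. The better V-cycle behaviour often observed with AMG must therefore come from properties that $\gamma$ and $K$ do not record. Theorem 1 indicates one such property: full smoothing allows any complement of the coarse space to be used in the analysis, whereas HBMG is tied to the one spanned by the $F$ unknowns.

## APPENDIX A

*Lemma A.1*

Let $s,K\ge1$ and $0\le\gamma<1$. The roots of (5) are real and at least 1. The largest one, $\Phi=\Phi(s,K,\gamma)$, has the following properties.

(1) It satisfies

$$\frac{\max(s,K)}{1-\gamma^2}\le\Phi\le\frac{s+K-1}{1-\gamma^2}$$

(2) For $x>\max(s,K)$, one has $x\ge\Phi$ if and only if $(x-s)(x-K)\ge\gamma^2x(x-1)$.

(3) It is continuous and non-decreasing in each argument.

*Proof*

The quadratic $\chi(x)=(x-s)(x-K)-\gamma^2x(x-1)$ is strictly convex, with $\chi(s)\le0$ and $\chi(K)\le0$. Its roots are therefore real, and $s$ and $K$ lie between them. This gives property (2).

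Since $\chi(1)\ge0$ and $\chi'(1)=2-s-K-\gamma^2\le0$, no root is less than 1. The smaller root thus lies in $[1,\min(s,K)]$. The product of the roots is $sK/(1-\gamma^2)$ and their sum is $(s+K-\gamma^2)/(1-\gamma^2)$, whence property (1).

Continuity follows from the quadratic formula. Monotonicity follows from property (2), because $\chi(x)$ is non-increasing in $s$, $K$ and $\gamma$ when $x>\max(s,K)$. □
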